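# A Short Proof of the Regret Bound for Follow the Perturbed Multiple Leaders

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the online learning problem in which a learner pulls $B$ of $N$ arms per round and pays only for the cheapest. Falck and Orton (2022) proved that their algorithm, Follow the Perturbed Multiple Leaders (FPML), has expected regret at most $2T^{\frac1{B+1}}(1+\ln N)^{\frac B{B+1}}$ over $T$ rounds. We give a simpler proof of their theorem, for the same algorithm, with the same constants and for every value of the noise parameter. Whatever the budget, the proof looks only at the perturbed leader and the runner-up. It consists of one linear change of variables and one telescoping sum. It also yields more: for every $B\ge2$, FPML with noise parameter $1$ has expected regret at most $\ln N$ at every horizon.

## 1 Introduction

In online learning with experts, an adversary fixes cost functions $c_1,\dots,c_T:\mathcal A\to[0,1]$ on a set $\mathcal A$ of $N$ arms. In round $t$ the learner commits to an arm, pays its cost, and then sees all of $c_t$. Falck and Orton (2022) give the learner a *budget*: it commits to a set $S_t$ of $B$ arms and pays $c_t(S_t):=\min_{a\in S_t}c_t(a)$. This models, for instance, running several solvers in parallel and keeping the best answer.

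The benchmark remains a single arm, so the worst-case expected regret of an algorithm **ALG** is

$$
R_T^*(\mathbf{ALG}):=\max_{c_1,\dots,c_T}\mathbb E\left[\sum_{t=1}^Tc_t(S_t)-\min_{a\in\mathcal A}\sum_{t=1}^Tc_t(a)\right].
$$

Their main theorem bounds this quantity for **FPML**, which pulls the $B$ arms of smallest randomly perturbed cumulative cost. Their proof works out the joint conditional law of those $B$ arms. Can the theorem be proved without it? We show that it is enough to understand the first two.

### 1.1 Contributions

**Theoretical results:** We reprove Theorem 2 of Falck and Orton in full (Theorem 1 below). All budgets follow from one inequality about budgets $1$ and $2$ (Proposition 2). That inequality also shows that the dependence on $T$ can be removed as soon as $B\ge2$. The proofs use no outside results.

**Techniques:** The original proof has four components:

1. a bound on regret by the number of rounds in which all $B$ leaders are overtaken (their Lemma 3);
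2. conditional independence of the $B$ leaders, given the identities and values of the other order statistics (their Lemma 9);
3. a $B$-fold application of memorylessness under that conditioning (their Lemma 4);
4. a reduction to an auxiliary game with frozen noise and an extra round zero.

None of these appears here, and we never condition on anything. After exponentiation, the vector of perturbed costs is uniform in a box, so probabilities are volumes. A linear map on two coordinates then shows that an arm close behind the leader is likely enough to be the runner-up (Lemma 3). The rest is a telescoping sum. The two proofs share only the standard estimate for the maximum of $N$ exponentials and the final substitution for $\varepsilon$.

### 1.2 Relation to prior work

For $B=1$, **FPML** is Follow the Perturbed Leader. Its analysis by Kalai and Vempala (2005) already compares probabilities by moving the noise vector, and contains the estimate for the maximum just mentioned. Falck and Orton (2022) extend that analysis to general $B$. Theirs is the only earlier proof of Theorem 1 that we know.

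We borrow two other known devices. Using the expected perturbed minimum as a potential is the smoothing viewpoint of Abernethy et al. (2014). Ranking items by independent uniform variables divided by weights is known as sequential Poisson sampling (Ohlsson, 1998) or priority sampling (Duffield et al., 2007).

The discovery that two choices remove the dependence on $T$ is due to Bhaskara et al. (2023). They obtain regret $\mathcal O(\ln N)$ for experts, by an approach that takes the better of two independent draws from a differentially private distribution. They also analyze mixtures of one draw and two draws, which resemble the left side of our Proposition 2. Di Gregorio et al. (2026) give a streamlined treatment for exponential weights, in which the saving from a second independent draw offsets the variance term of the regret.

The idea that a second choice can pay for the instability of the first therefore belongs to these works. However, they analyze different algorithms and rely on independent draws, whereas the arms of **FPML** come from a single ranking. The step we add is Lemma 3, which makes the idea work for that ranking. To our knowledge, the resulting $\ln N$ bound is new for **FPML**.

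## 2 Following two perturbed leaders

Fix the cost functions. Write $C_t:=c_1+\dots+c_t$, with $C_0:=0$, and let $C^*:=\min_aC_T(a)$.

> **Algorithm FPML$(B,\varepsilon)$** (Falck and Orton, 2022), for $1\le B\le N$ and $\varepsilon>0$.
>
> In each round $t=1,\dots,T$:
>
> 1. Draw fresh independent variables $p_t(a)$, $a\in\mathcal A$, with $\mathbb P[p_t(a)>x]=e^{-\varepsilon x}$ for $x\ge0$.
> 2. Rank the arms in increasing order of $X_t(a):=C_{t-1}(a)-p_t(a)$.
> 3. Pull the set $S_t$ of the first $B$ arms, and observe $c_t$.

Ties have probability zero and are ignored. Let $L_B:=\mathbb E\sum_{t}c_t(S_t)$ be the expected total cost of **FPML**$(B,\varepsilon)$. The ranking does not depend on $B$, so for fixed $\varepsilon$,

$$
T\ge L_1\ge L_2\ge\dots\ge L_N\ge0. \tag{1}
$$

**Theorem 1** (Falck and Orton, 2022, Theorem 2). *For all $1\le B\le N$, all $\varepsilon>0$ and all cost sequences,*

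$$
(1-\varepsilon^B)L_B-C^*\le\frac{1+\ln N}{\varepsilon}.
$$

*Consequently, the choice $\varepsilon=((1+\ln N)/T)^{1/(B+1)}$ gives*

$$
R_T^*(\mathbf{FPML})\le2T^{\frac1{B+1}}(1+\ln N)^{\frac B{B+1}}.
$$

We deduce the theorem from a statement in which $B$ does not occur.

**Proposition 2.** *If $N\ge2$ and $0<\varepsilon\le1$, then*

$$
(1-\varepsilon)L_1+\varepsilon L_2\le C^*+\frac{\ln N}{\varepsilon}.
$$

To see the idea, call the first arm in the ranking the *leader* $\alpha$ and the second the *runner-up* $\beta$. The leader's cost exceeds the increase in the smallest perturbed cumulative cost only when some cheaper arm $b$ is close behind it. On the other hand, pulling a second arm saves $c_t(\alpha)-c_t(b)$ whenever that cheaper arm is the runner-up. The next lemma compares the probabilities of these two situations.

**Lemma 3.** *Fix a round $t$, with leader $\alpha$ and runner-up $\beta$. For distinct arms $a,b$ and any $s>0$,*

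$$
\mathbb P[\alpha=a,\ X_t(b)-X_t(a)<s]\le(e^{\varepsilon s}-1)\,\mathbb P[\alpha=a,\ \beta=b].
$$

It follows that the expected excess in each round is at most $\varepsilon$ times the expected saving. Summing over rounds gives Proposition 2. Complete proofs are in Appendix A.

**Choice of parameters:** By (1) and Proposition 2, every $B\ge2$ and $\varepsilon\le1$ give $L_B-C^*\le(\ln N)/\varepsilon$. Taking $\varepsilon=1$, which requires no knowledge of $T$, yields

$$
R_T^*(\mathbf{FPML})\le\ln N\qquad\text{for all }B\ge2.
$$

**Lower bounds:** For constant $B$ and $T=\Omega(\ln N)$, Falck and Orton (2022, Proposition 10) show that every algorithm has worst-case regret $\Omega(\ln N)$. So **FPML** itself is optimal up to a constant factor in this regime, for each fixed $B\ge2$.

## 3 Conclusion

The regret bound for **FPML** at every budget follows from a volume comparison involving two arms. The same comparison shows that the algorithm achieves regret $\ln N$ once it has a second arm.

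Two matters lie outside this argument. (a) **Larger budgets:** it does not measure how much further the regret falls below $\ln N$ as $B$ grows. (b) **Partial feedback:** like Theorem 1, it concerns full feedback, and we have not revisited the separate semi-bandit bounds of Falck and Orton.

## Appendix A. Section 2: Following two perturbed leaders

**Proof of Lemma 3**

The variables $e^{-\varepsilon p_t(j)}$ are independent and uniform on $(0,1)$. Hence the point $z$ with coordinates $z_j:=e^{\varepsilon X_t(j)}$ is uniform in the box $\prod_j\big(0,e^{\varepsilon C_{t-1}(j)}\big)$, and its coordinates are in the same order as those of $X_t$.

Put $\lambda:=e^{\varepsilon s}-1$. The event on the left says that $z_a$ is the smallest coordinate and $z_b-z_a<\lambda z_a$. Apply the linear map

$$
z'_a:=\frac{z_b-z_a}{\lambda},\qquad z'_b:=z_a,
$$

leaving the other coordinates unchanged. On that event,

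$$
0<z'_a<z_a=z'_b<z_b.
$$

Both changed coordinates decrease and stay positive, so $z'$ is still in the box. Its smallest coordinate is $z'_a$ and its second smallest is $z'_b$. Thus the map sends the event on the left into the event on the right. It multiplies volumes by $1/\lambda$, which proves the claim. ∎

**Proof of Proposition 2**

Let $\Phi_t:=\mathbb E\min_a\big(C_t(a)-p(a)\big)$, where $p$ has the common law of the noise vectors. Fix a round $t$ and write $X=X_t$ and $c=c_t$. Computing both potentials with $p=p_t$ gives

$$
\Phi_{t-1}=\mathbb E\,X(\alpha),\qquad\Phi_t=\mathbb E\min_b\big(X(b)+c(b)\big).
$$

Write $x_+:=\max(x,0)$ and $d_{ab}:=(c(a)-c(b))_+\in[0,1]$. With sums over ordered pairs of distinct arms,

$$
\begin{aligned}
\mathbb E\,c(\alpha)-(\Phi_t-\Phi_{t-1})
&=\mathbb E\max_b\Big(c(\alpha)-c(b)-\big(X(b)-X(\alpha)\big)\Big)\\
&\le\sum_{a\ne b}\mathbb E\Big[\mathbf 1[\alpha=a]\,\Big(d_{ab}-\big(X(b)-X(a)\big)\Big)_+\Big]\\
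&=\sum_{a\ne b}\int_0^{d_{ab}}\mathbb P[\alpha=a,\ X(b)-X(a)<s]\,ds\\
&\le\sum_{a\ne b}\varepsilon\,d_{ab}\,\mathbb P[\alpha=a,\ \beta=b]\\
&=\varepsilon\,\mathbb E\big[c(\alpha)-\min\{c(\alpha),c(\beta)\}\big].
\end{aligned}
$$

The second line bounds a maximum by the sum of positive parts, the term $b=\alpha$ being zero. The third uses $(d-g)_+=\int_0^d\mathbf 1[g<s]\,ds$ for $d,g\ge0$. The fourth is Lemma 3 together with $\int_0^d(e^{\varepsilon s}-1)\,ds\le\int_0^d2\varepsilon s\,ds\le\varepsilon d$, valid for $\varepsilon,d\in[0,1]$.

Summing over $t$ gives $L_1-(\Phi_T-\Phi_0)\le\varepsilon(L_1-L_2)$, that is,

$$
(1-\varepsilon)L_1+\varepsilon L_2\le\Phi_T-\Phi_0.
$$

Bounding the minimum by its value at a best arm in hindsight gives $\Phi_T\le C^*-1/\varepsilon$. A union bound gives

$$
-\Phi_0=\mathbb E\max_ap(a)\le\int_0^\infty\min\{1,Ne^{-\varepsilon x}\}\,dx=\frac{1+\ln N}{\varepsilon}.
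$$

Adding these two estimates completes the proof. ∎

**Proof of Theorem 1**

If $N=1$ or $\varepsilon\ge1$, then $(1-\varepsilon^B)L_B-C^*\le0$. Otherwise Proposition 2 applies. Its left side is at least $(1-\varepsilon)L_1$, which settles $B=1$. By (1), it is also at least $L_B\ge(1-\varepsilon^B)L_B$ for every $B\ge2$. This proves the first claim.

Since $L_B\le T$, the first claim gives $L_B-C^*\le\varepsilon^BT+(1+\ln N)/\varepsilon$. For the stated $\varepsilon$, each of the two terms equals $T^{\frac1{B+1}}(1+\ln N)^{\frac B{B+1}}$. ∎
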